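\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Local Switching Algorithm for Voltage Regulation with Discrete Loads: Margins Independent of Network Size and Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies distribution networks in which on/off loads must follow the fractional set points of a convex dispatch. Independent randomized rounding meets the voltage limits only on average, and its fluctuations grow with the number of loads. We show that the limits can be met at every node and in every time slot, with a margin that is a fixed multiple of $\Delta$, the largest voltage step caused by one load. The main result is a causal switching rule based on local voltages. Suppose that the set points stay at distance $\kappa$ from fully off and fully on, and otherwise vary arbitrarily. Then the rule keeps all voltage errors within $O(\kappa^{-1}\log\kappa^{-1})\Delta$, and the accumulated energy error of each load within $O(\kappa^{-1}\log\kappa^{-1})$ slots of operation. These bounds do not depend on the number of loads, the number of nodes, or the horizon. They hold in the linearized model of every radial network and of every meshed network with a uniform $X/R$ ratio. For constant set points, a margin of $3\Delta/2$ suffices. Lower bounds show that polynomial dependence on $1/\kappa$ is unavoidable and that the condition on meshed networks cannot be dropped. For radial feeders, we also obtain guarantees under the nonlinear AC equations.
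\end{abstract}

\section{Introduction}

Price-based and feedback-based methods for voltage regulation solve a convex problem and return a continuous set point for each device. Many devices, such as thermostatically controlled loads (TCLs), can only be on or off. Their set points must be rounded in real time, and the rounding has two tasks. The errors of different devices must cancel in each slot, so that all voltages stay within their limits. The errors of each device must also cancel over time, so that the customer receives the energy that was scheduled.

Zhou, Liu, Dall'Anese, and Chen \cite{zhou17} round each device independently at random inside a dual algorithm, and \cite{zhou20} extends this design to an online setting. The voltage limits then hold on average, and \cite{zhou17} tightens them to make a violation unlikely. Let $\Delta$ be the largest voltage step caused by one device. For $n$ equal devices at half duty on one node, independent rounding has standard deviation $\sqrt n\,\Delta/2$, and an error of $n\Delta/2$ eventually occurs. Error diffusion \cite{bernstein} bounds the accumulated error of each device, but identical devices switch in unison, which again gives $n\Delta/2$. Offline methods tighten the constraints in proportion to their rank \cite{vujanic}, or optimize an instance that is known in advance \cite{khonji}.

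Results outside power systems do not settle the question either. General vector balancing theorems lose a factor that grows with the number $N$ of nodes \cite{banaszczyk}. The recently proved Koml\'os bound \cite{guo,karingula} is in terms of Euclidean column norms, which here can equal $\sqrt N\Delta$. Online bounds grow with the horizon and need inputs that do not react to past decisions \cite{kulkarni}. For a single node, constant rates can be tracked with constant error \cite{baruah}. For adversarial rates, the error is $\Theta(\log n)$ in the chairman assignment problem \cite{coppersmith} and $\Theta(n)$ in the variable-processor cup game \cite{westover}; the latter improves to $O(\epsilon^{-1}\log n)$ with a speed advantage $\epsilon$ \cite{narayanan}.

In this paper we show that both tasks can be performed with errors that do not depend on the size of the system or on the horizon. Theorem~\ref{th:main} does so for arbitrary set points in $[\kappa,1-\kappa]$, with a rule in which each device observes only its own voltage and its own energy account. Theorem~\ref{th:held} gives a margin of at most $2\Delta$ when the set points are held for sufficiently many slots. Theorems~\ref{th:lower} and~\ref{th:mesh} show that neither the headroom $\kappa$ nor the assumption on the network can be removed. Theorem~\ref{th:ac} treats nonlinear power flow. To our knowledge, no earlier controller for discrete loads has guarantees of this kind.

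The proof of Theorem~\ref{th:main} combines a dissipation inequality for a single device, in the sense of \cite{willems}, with a maximum principle for whole voltage trajectories. At the node with the worst voltage history, some device must have been pushing in the wrong direction on average. The dissipation inequality shows that this is possible only if that history is moderate. No sum over devices and no union bound over nodes is needed.

Section~\ref{sec:model} states the model and the problem. Section~\ref{sec:design} presents the algorithm, its guarantees, and the lower bounds. Section~\ref{sec:app} gives two applications, and Section~\ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Network Model}
The network has a substation $0$ and nodes $\cN=\{1,\dots,N\}$. As in \cite{zhou17}, voltage magnitudes are modeled by
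\[
\hat v=Rp+Xq+v^0,
\]
where $p$ and $q$ are the real and reactive injections. We use the structure of $R$. Given weights $c_{ij}\ge0$ for $i\in\cN$ and $j\in\cN\cup\{0\}$, define the grounded Laplacian
\[
(Lf)_i=\sum_{j\in\cN\cup\{0\}}c_{ij}(f_i-f_j),\qquad f_0:=0 .
\]
We always require that a path of positive weights lead from each node to $0$, so that $L$ is invertible.

\subsection{Node and Device Model}
There are $n$ on/off devices. Device $d$ is located at node $i(d)$ and consumes $w_d>0$ when on. Let
\[
A_{id}=R_{i,i(d)}\,w_d,\qquad \Delta=\max_{i,d}|A_{id}| .
\]
Thus $A_{id}$ is the voltage drop at node $i$ caused by device $d$.

\begin{assumption}\label{as:net}
$R=L^{-1}$, and one of the following holds.
\begin{itemize}
\item[(a)] \emph{Symmetric network:} $c_{ij}=c_{ji}$ for all $i,j\in\cN$.
\item[(b)] \emph{Chain:} $N=n$, $i(d)=d$, $c_{i,i-1}=1$, and all other weights vanish. Then $(A\xi)_i=\sum_{d\le i}w_d\xi_d$.
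\end{itemize}
\end{assumption}

\begin{remark}
Take $c_{ij}$ to be the reciprocal of the line resistance. Then case (a) contains the linearized branch flow model of every radial network \cite{farivar}. The reactances are arbitrary, because the discrete devices draw only real power, as in \cite{zhou17}. Case (a) also contains the flat-voltage linearization \cite{bolognani} of every meshed network with no shunts and a uniform $X/R$ ratio. Case (b) is a communication pattern, which we use in Section~\ref{sec:ac}. With equal ratings, it is the setting of two-dimensional sigma-delta quantization, treated in \cite{lyu} for alphabets of at least two bits.
\end{remark}

\subsection{Problem Formulation}
In slot $t=1,2,\dots$, a dispatch algorithm supplies set points $x(t)\in[0,1]^n$, expressed as fractions of the ratings. The devices implement $y(t)\in\{0,1\}^n$. Continuous devices and uncontrolled loads take their scheduled values. Define
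\[
u(t)=A\big(y(t)-x(t)\big),\qquad e(t)=\sum_{s=1}^t\big(y(s)-x(s)\big),
\]
with $e(0)=0$. The \emph{voltage error} $u_i(t)$ is the scheduled voltage minus the actual voltage. The \emph{energy error} $e_d(t)$ is measured in slots of operation of device $d$.

A schedule \emph{achieves} $(K,B)$ if
\[
\|u(t)\|_\infty\le K\Delta\quad\text{and}\quad\|e(t)\|_\infty\le B\qquad\text{for all }t .
\]
A controller is \emph{causal} if $y(t)$ depends only on $x(1),\dots,x(t)$. We seek a causal controller that achieves, for every admissible sequence of set points, a pair $(K,B)$ that is independent of the network and the devices. Such a guarantee remains valid when the set points are computed from past measurements.

\section{Distributed Algorithm Design}\label{sec:design}

\subsection{Maximum Principle and Rounding in One Slot}
The network enters the analysis through the following lemma. It combines the discrete maximum principle with a convexity inequality of Kato type \cite{kato}.

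\begin{lemma}\label{le:max}
Let Assumption~\ref{as:net} hold. Let $\Psi:\mathbb R\to\mathbb R$ be convex and differentiable with $\Psi(0)=0$. For $t=1,\dots,\tau$, let $\omega_t>0$, $r(t)\in\mathbb R^n$, and $h(t)=Ar(t)$. Put $f_i=\sum_t\omega_t\Psi(h_i(t))$. If $\max_if_i>0$, then some device $d$ satisfies
\[
f_{i(d)}=\max_if_i,\qquad\sum_{t=1}^\tau\omega_t\Psi'\big(h_{i(d)}(t)\big)r_d(t)>0 .
\]
\end{lemma}

A first consequence is a rounding result for one slot. Its proof follows the classical use of energy minimizers in potential theory \cite{saff}.

\begin{lemma}\label{le:half}
Under Assumption~\ref{as:net}, for every $\xi\in\mathbb R^n$ there is a vector $\eta$ with $\eta_d\in\{\lfloor\xi_d\rfloor,\lceil\xi_d\rceil\}$ and $\|A(\eta-\xi)\|_\infty\le\Delta/2$.
\end{lemma}

One device with $\xi=1/2$ shows that the constant is sharp. However, Lemma~\ref{le:half} does not solve the problem. If it is applied in each slot, the same devices may be left off forever. If it is applied to the accumulated set points, the increments need not lie in $\{0,1\}$.

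\subsection{Local Switching Algorithm}
Fix a \emph{headroom} $\kappa\in(0,1/2]$, and set
\[
B_\kappa=\frac{80}{\kappa}\ln\frac{16}{\kappa},\qquad\varepsilon=\frac{\kappa}{2B_\kappa}.
\]
In slot $t$, device $d$ forms the signal
\begin{equation}\label{eq:F}
F_d=u_{i(d)}(t)+\varepsilon\sum_{s<t}u_{i(d)}(s)+\frac\Delta2\,e_d(t).
\end{equation}
Here $u(t)$ and $e(t)$ are evaluated at the current tentative value of $y(t)$. The signal is a proportional-integral term in the local voltage error, plus the device's own energy error. Algorithm~\ref{alg} applies a relay with a deadband to this signal.

\begin{algorithm}
\caption{Local switching in slot $t$}\label{alg}
\begin{algorithmic}
\STATE Start from any $y(t)\in\{0,1\}^n$, for example $y(t-1)$.
\WHILE{some device is on with $F_d>\Delta$, or off with $F_d<-\Delta$}
\STATE Any one such device changes its state.
\ENDWHILE
\STATE Hold $y(t)$ for the slot.
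\end{algorithmic}
\end{algorithm}

A device needs its own set point, the scheduled and actual voltages at its node, and the two numbers $\kappa$ and $\Delta$. It needs no network model and no information about other customers. The loop ends by an energy argument like that for Hopfield networks \cite{hopfield}.

\begin{proposition}\label{pr:stop}
Let Assumption~\ref{as:net} hold, and let all set points lie in $[\kappa,1-\kappa]$. The loop in Algorithm~\ref{alg} ends for every order of switching. In case (a), it makes at most
\[
\big(2n+(B_\kappa+1)^2\big)\,\frac{\sum_dw_d}{\min_dw_d}
\]
switches. In case (b), one pass in the order $1,\dots,n$ suffices.
\end{proposition}

\subsection{Performance Analysis}
\subsubsection{Arbitrary set points}
The following is our main result.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:net} hold. For every sequence $x(t)\in[\kappa,1-\kappa]^n$ and every order of switching, Algorithm~\ref{alg} satisfies
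\[
\|u(t)\|_\infty\le B_\kappa\Delta,\qquad\|e(t)\|_\infty\le B_\kappa\qquad\text{for all }t\ge1 .
\]
\end{theorem}

\begin{remark}
The theorem concerns the state in which the loop ends. It does not bound the intermediate states; these can be kept off the grid by running the loop on computed voltages. The number $\Delta$ may be replaced throughout by any upper bound on it. The constant in $B_\kappa$ is large, and we have not optimized it.
\end{remark}

\subsubsection{Held set points}
When the set points change less often than the devices can switch, small constants are available. The next schedule is computed from the network model. It combines Lemma~\ref{le:half} with recursive halving, a standard device in discrepancy theory \cite{doerr}.

\begin{theorem}\label{th:held}
Let Assumption~\ref{as:net} hold.
\begin{itemize}
\item[(i)] For every constant set point $x\in[0,1]^n$, some schedule achieves $(3/2,\,3)$.
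\item[(ii)] Let $M\ge2$ be a power of two. Suppose that $x(t)\in[1/M,1-1/M]^n$ is constant on each block $\{jM+1,\dots,(j+1)M\}$. Then a causal controller achieves $(3/2+1/M,\,4)$.
\end{itemize}
\end{theorem}

In (i), the factor $3/2$ cannot be replaced by a number below $1$, whatever the finite value of $B$. Indeed, a single device with a small set point $x>0$ must be on at some time, and then $u=(1-x)\Delta$.

\subsection{Necessity of the Assumptions}
We first consider the headroom. The proof adapts the adversary of the variable-processor cup game \cite{narayanan}. For part (ii), we exchange the roles of devices and slots.

\begin{theorem}\label{th:lower}
Let $0\le\kappa\le1/2$, and let $K$ and $B$ be finite.
\begin{itemize}
\item[(i)] Suppose that a causal controller for $n$ identical devices at one node achieves $(K,B)$ for all set points in $[\kappa,1-\kappa]$. Then
\[
16B(8B+1)\,(2\kappa+K/n)\ge1 .
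\]
\item[(ii)] Suppose that for every radial network, every choice of devices, and every sequence of set points in $[\kappa,1-\kappa]$, some schedule, causal or not, achieves $(K,B)$. Then
\[
32\kappa K(8K+1)\ge1 .
\]
\end{itemize}
\end{theorem}

Hence a size-independent pair $(K,B)$ exists \emph{if and only if} $\kappa>0$. As $\kappa\to0$, each of $K$ and $B$ must be $\Omega(\kappa^{-1/2})$, and both can be $O(\kappa^{-1}\log\kappa^{-1})$. We do not determine the exact exponent.

We next consider the network. For a general network without shunts, the flat-voltage linearization has $R=\operatorname{Re}Z$, where $Z$ is the inverse of the grounded admittance matrix \cite{bolognani}.

\begin{theorem}\label{th:mesh}
Fix two distinct finite $X/R$ ratios. There is a constant $c>0$ with the following property. For every power of two $n$, there is a meshed network with $n$ identical devices, in which every line has one of the two ratios, such that
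\[
\|A(y-\tfrac12\mathbf 1)\|_\infty\ge c\sqrt n\,\Delta\qquad\text{for all }y\in\{0,1\}^n .
\]
\end{theorem}

The construction uses the old observation that passive networks can amplify voltages \cite{epstein}. Its impedances vary widely, and it is not meant to resemble a real feeder. It shows that no size-independent margin is valid for all meshed networks, even for one slot.

\section{Application Scenarios}\label{sec:app}

\subsection{Robust Design for Price-Based Regulation}
Suppose that the set points come from a price iteration, as in \cite{zhou17,zhou20}, and that the rounding achieves $(K,B)$. Whenever the scheduled voltages lie in $[\underline v+K\Delta,\ \overline v-K\Delta]$, the actual voltages lie in $[\underline v,\overline v]$. Over any $T$ consecutive slots, the average power of device $d$ is within $2Bw_d/T$ of its scheduled average.

Comfort is controlled as well. Let a TCL have the temperature dynamics
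\[
\Theta(t)=(1-\theta_1)\Theta(t-1)+\theta_1\Theta^{\rm out}(t)+\theta_2w_dy_d(t),
\]
with $0\le\theta_1\le1$. Summation by parts shows that its deviation from the scheduled temperature is
\[
\theta_2w_d\Big(e_d(t)-\theta_1\sum_{s<t}(1-\theta_1)^{t-1-s}e_d(s)\Big).
\]
This is at most $2B|\theta_2|w_d$ in absolute value. Here $|\theta_2|w_d$ is the effect of one slot of operation, so the bound is useful when slots are short.

For the static problem of \cite{zhou17}, tighten the limits by $3\Delta/2$, and suppose that the relaxed problem remains feasible. Theorem~\ref{th:held}(i) then gives a discrete schedule whose time average is the optimum of the tightened problem and which never violates the original limits.

For comparison, take equal ratings and a violation probability $\pi$. At the node with the largest step, the margin prescribed by \cite[Propositions 1 and 2]{zhou17} is at least $\Delta\sqrt{n/(8\pi)}$. The example in \cite{zhou17} has $n=375$ and $\pi=5\%$, which gives more than $30\Delta$. Our margin is more than twenty times smaller and allows no violation in the linear model.

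\subsection{Radial Feeders with Nonlinear Power Flow}\label{sec:ac}
Consider a single-phase radial feeder without shunts, with $V_0=1$ and arbitrary line impedances $z_\ell$. Label each line by its downstream node $\ell$. Let $\mathcal T_\ell$ be the subtree rooted at $\ell$, and let $\mathcal P_i$ be the set of lines from $0$ to $i$. For net complex consumptions $s_k$, the AC equations are $V=\Gamma_s(V)$, where
\begin{equation}\label{eq:ac}
\Gamma_s(V)_i=1-\sum_{\ell\in\mathcal P_i}z_\ell\sum_{k\in\mathcal T_\ell}\overline{s_k/V_k}.
\end{equation}

Let device $d$ draw the complex power $w_d\exp(\mathrm j\varphi_d)$, where the angles $\varphi_d$ take $m$ distinct values. Order the devices of each angle along a depth-first traversal of the feeder, and treat them as a chain. On a chain, Algorithm~\ref{alg} passes one number from each device to the next in every slot.

Let $s^*$ and $s$ be the scheduled and actual consumptions in a given slot, and let $S_k\ge\max\{|s_k|,|s^*_k|\}$. Put
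\[
\zeta=\max_i\sum_{\ell\in\mathcal P_i}|z_\ell|,\qquad
\rho=\max_i\sum_{\ell\in\mathcal P_i}|z_\ell|\sum_{k\in\mathcal T_\ell}S_k .
\]
The condition $\rho<1/4$ below is a standard solvability condition \cite{bolognani,wang}.

\begin{theorem}\label{th:ac}
Suppose that each chain achieves $(K,B)$, for instance by Theorem~\ref{th:main} or~\ref{th:held}. Then the load downstream of every line differs from its scheduled value by at most $G:=2mK\max_dw_d$. Suppose also that $\rho<1/4$, and let $\gamma=(1+\sqrt{1-4\rho})/2$. Then the AC equations for $s$ and $s^*$ have unique solutions $V$ and $V^*$ in the ball $\|V-\mathbf 1\|_\infty\le1-\gamma$, and
\[
\|V-V^*\|_\infty\le\frac{G\,\zeta}{\gamma(2\gamma-1)} .
\]
\end{theorem}

Here $\zeta\max_dw_d$ plays the role of $\Delta$. For $\rho\le0.09$, the denominator is at least $0.72$.

\section{Conclusion}\label{sec:conclusion}
On radial networks, and on meshed networks with a uniform $X/R$ ratio, the voltage margin needed for discrete loads is set by the largest single load and does not grow with their number. A local causal rule attains such a margin over an unbounded horizon, while keeping every customer's energy error bounded. For arbitrarily varying set points, this is possible exactly when they have positive headroom. The optimal dependence on the headroom, which lies between $\kappa^{-1/2}$ and $\kappa^{-1}\log\kappa^{-1}$, remains open.

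\appendix

\subsection{Proof of Lemma~\ref{le:max}}
Let $\mathcal S$ be the set of nodes at which $f$ attains its positive maximum. A path of positive weights leads from $\mathcal S$ to $0$. Hence $c_{ij}>0$ for some $i\in\mathcal S$ and some $j\notin\mathcal S$, possibly $j=0$. For this $i$, all terms of $(Lf)_i$ are nonnegative and one is positive.

Convexity gives $\Psi(h_i)-\Psi(h_j)\le\Psi'(h_i)(h_i-h_j)$ for every $j$. This includes $j=0$, where $h_0=0$ and $\Psi(h_0)=0$. Therefore
\begin{align*}
0<(Lf)_i&\le\sum_t\omega_t\Psi'(h_i(t))\,(Lh(t))_i\\
&=\sum_{d:\,i(d)=i}w_d\sum_t\omega_t\Psi'(h_i(t))\,r_d(t).
\end{align*}
Some device at node $i$ thus contributes a positive term. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{le:half}}
In case (a), consider the quadratic form
\begin{equation}\label{eq:E}
E(r)=\sum_{d,d'}w_dw_{d'}R_{i(d),i(d')}\,r_dr_{d'} .
\end{equation}
It is nonnegative, because $L$ is symmetric and positive definite. Among the permitted vectors $\eta$, choose one that minimizes $E(r)$, where $r=\eta-\xi$. If $r_d>0$, then $\eta_d$ may be lowered by one. This changes $E$ by
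\[
w_d\big(A_{i(d),d}-2(Ar)_{i(d)}\big)\ge0,
\]
so $(Ar)_{i(d)}\le\Delta/2$. By Lemma~\ref{le:max} with $\tau=1$ and $\Psi(h)=h$, a positive maximum of $Ar$ is attained at the node of such a device. Hence $Ar\le\Delta/2$ at every node. The lower bound follows in the same way, with $\Psi(h)=-h$.

In case (b), choose $\eta_1,\eta_2,\dots$ in order. The candidates for the next partial sum lie on either side of the current one and differ by at most $\Delta$. If the current sum lies in $[-\Delta/2,\Delta/2]$, so does one of the candidates. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{pr:stop}}
Define
\begin{equation}\label{eq:rh}
r(t)=y(t)-x(t)+\varepsilon e(t-1),\qquad h(t)=Ar(t).
\end{equation}
Since $Ae(t-1)=\sum_{s<t}u(s)$, the signal \eqref{eq:F} equals
\begin{equation}\label{eq:F2}
F_d=h_{i(d)}(t)+\tfrac\Delta2e_d(t).
\end{equation}

In case (a), regard
\[
\Phi=\tfrac12E(r(t))+\tfrac\Delta4\sum_dw_de_d(t)^2\ge0
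\]
as a quadratic function of $y(t)$. Its first derivative in $y_d(t)$ is $w_dF_d$, and its second derivative is at most $3w_d\Delta/2$. Each switch therefore changes $\Phi$ by at most
\[
-w_d|F_d|+\tfrac34w_d\Delta<-\tfrac14w_d\Delta .
\]
There are finitely many states, so the loop ends.

In case (b), a switch of device $d$ moves $F_d$ by at most $3\Delta/2$, so afterwards device $d$ does not satisfy the switching condition. The switch does not affect $F_{d'}$ for $d'<d$. By induction on $d$, each device switches finitely often, and one ordered pass suffices.

The proof of Theorem~\ref{th:main} uses only the fact that the loop ends. That theorem gives $\|e(t-1)\|_\infty\le B_\kappa$. Hence $|r_d(t)|\le1$ and $|e_d(t)|\le B_\kappa+1$ in every tentative state. In case (a), it follows that
\[
\Phi\le\tfrac\Delta4\big(2n+(B_\kappa+1)^2\big)\sum_dw_d,
\]
which gives the bound on the number of switches. \hfill$\blacksquare$

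\subsection{Proof of Theorem~\ref{th:main}}
Rescale the ratings so that $\Delta=1$, and write $B=B_\kappa$. Put
\[
\lambda=1-\varepsilon,\qquad\beta=\frac\kappa8,\qquad\Lambda=\frac{\beta B}2=5\ln\frac{16}\kappa .
\]
Then $\beta\le1/16$, $\lambda\ge0.99$, and $\varepsilon\Lambda=2\beta^2$.

Let $r(t)$ and $h(t)$ be given by \eqref{eq:rh} at the end of the loop, and let $b(t)=-e(t)/2$. Then
\begin{equation}\label{eq:rec}
e(t)=\lambda e(t-1)+r(t),\qquad\lambda b(t-1)=b(t)+\tfrac12r(t).
\end{equation}
We prove by induction on $\tau\ge1$ that
\begin{equation}\label{eq:ind}
\|h(\tau)\|_\infty\le B/2-1,\qquad\|e(\tau)\|_\infty\le B .
\end{equation}

Assume that $\|e(t)\|_\infty\le B$ for $0\le t<\tau$. For $1\le t\le\tau$, the entries of $x(t)-\varepsilon e(t-1)$ lie in $[\kappa/2,1-\kappa/2]$. Hence
\begin{equation}\label{eq:size}
\kappa/2\le|r_d(t)|\le1-\kappa/2,
\end{equation}
and $r_d(t)>0$ exactly when device $d$ is on. The loop has ended, so \eqref{eq:F2} gives
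\begin{equation}\label{eq:sign}
\begin{aligned}
h_{i(d)}(t)-b_d(t)>1&\ \Longrightarrow\ r_d(t)<0,\\
h_{i(d)}(t)-b_d(t)<-1&\ \Longrightarrow\ r_d(t)>0 .
\end{aligned}
\end{equation}

\emph{Step 1: a dissipation inequality for one device.}
Fix $d$, and write
\[
H_t=\exp\big(\beta h_{i(d)}(t)\big),\quad Q_t=\exp\big(\beta b_d(t)\big),\quad r_t=r_d(t).
\]
If $|h_{i(d)}(t)-b_d(t)|>1$, then \eqref{eq:size} and \eqref{eq:sign} give
\[
(H_t-Q_t)r_t\le-\tfrac\kappa2|H_t-Q_t|.
\]
Otherwise, we have $(H_t-Q_t)r_t\le(1-\frac\kappa2)|H_t-Q_t|$ and
\[
|H_t-Q_t|\le(\exp\beta-1)H_t\le\frac{\beta}{1-\beta}H_t\le\frac{2\kappa}{15}H_t .
\]
In both cases,
\begin{align}
(H_t-Q_t)r_t&\le-\frac\kappa2|H_t-Q_t|+\frac{2\kappa}{15}H_t\nonumber\\
&\le\frac\kappa4Q_t-\frac\kappa9H_t .\label{eq:relay}
\end{align}
The last step uses $-\frac12|H_t-Q_t|\le\frac14(Q_t-H_t)$ and $\frac14-\frac2{15}\ge\frac19$.

By \eqref{eq:rec}, $Q_{t-1}^\lambda=Q_t\exp(\beta r_t/2)\ge Q_t(1+\beta r_t/2)$. That is,
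\[
\tfrac\beta2Q_tr_t\le Q_{t-1}^\lambda-Q_t .
\]
Add $\beta/2$ times \eqref{eq:relay}, and use $\beta\kappa/8=\beta^2$:
\begin{equation}\label{eq:pre}
\frac\beta2\Big(H_tr_t+\frac\kappa9H_t\Big)\le Q_{t-1}^\lambda-(1-\beta^2)Q_t .
\end{equation}

Let $Q_*=\exp(3\Lambda/5)=(16/\kappa)^3$. Then
\[
Q_*^{-\varepsilon}=\exp(-1.2\beta^2)\le\frac1{1+1.2\beta^2}\le1-\beta^2 .
\]
The concave function $Q\mapsto Q^\lambda/\lambda$ lies below its tangent at $Q_*$. Thus, for all $Q>0$,
\[
\frac{Q^\lambda}\lambda\le Q_*^{-\varepsilon}Q+\frac\varepsilon\lambda Q_*^\lambda\le(1-\beta^2)Q+\frac\varepsilon\lambda Q_* .
\]
Substituting into \eqref{eq:pre} yields
\[
\frac\beta2\Big(H_tr_t+\frac\kappa9H_t\Big)\le Q_{t-1}^\lambda-\frac{Q_t^\lambda}\lambda+\frac\varepsilon\lambda Q_* .
\]
Multiply by $\omega_t=\lambda^{\tau-t}$ and sum over $t=1,\dots,\tau$. Since $\omega_t/\lambda=\omega_{t+1}$, the first two terms on the right telescope. Also $Q_0=1$ and $\sum_t\omega_t\le1/\varepsilon$. Hence, for every device,
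\begin{equation}\label{eq:diss}
\sum_t\omega_tH_tr_t+\frac\kappa9\sum_t\omega_tH_t\le\frac2\beta\Big(1+\frac{Q_*}\lambda\Big)\le\frac{3Q_*}\beta .
\end{equation}

\emph{Step 2: the worst node.}
Let $W_i=\sum_t\omega_t\exp(\beta h_i(t))$. Apply Lemma~\ref{le:max} with $\Psi(h)=\exp(\beta h)-1$, so that $f_i=W_i-\sum_t\omega_t$.

If $\max_if_i>0$, then some device at a node maximizing $W$ has $\sum_t\omega_tH_tr_t>0$. For this device, \eqref{eq:diss} gives
\begin{equation}\label{eq:W}
\max_iW_i\le\frac{27Q_*}{\beta\kappa}=\frac{216\,Q_*}{\kappa^2}=\frac{27}{32}\exp\Lambda .
\end{equation}
If $\max_if_i\le0$, then $\max_iW_i\le1/\varepsilon=32\Lambda/\kappa^2$. Since $Q_*\ge3\Lambda/5$, the bound \eqref{eq:W} holds in this case too.

Now $\omega_\tau=1$ and $27/32\le1-\beta\le\exp(-\beta)$. Therefore $\exp(\beta h_i(\tau))\le\exp(\Lambda-\beta)$, that is, $h_i(\tau)\le B/2-1$ for all $i$. The relations \eqref{eq:rec}, \eqref{eq:size}, \eqref{eq:sign}, and $h=Ar$ are unchanged when $r$, $h$, $b$, and $e$ all change sign. The same argument thus gives $h_i(\tau)\ge-(B/2-1)$.

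\emph{Step 3: the energy error.}
Suppose that $b_d(\tau)>B/2$. Then $h_{i(d)}(\tau)-b_d(\tau)<-1$, so $r_d(\tau)>0$ by \eqref{eq:sign}. By \eqref{eq:rec}, $b_d(\tau)<\lambda b_d(\tau-1)\le B/2$, a contradiction. The case $b_d(\tau)<-B/2$ is symmetric. This completes the proof of \eqref{eq:ind}.

\emph{Step 4: the voltage error.}
By \eqref{eq:rec}, $Ae(t)=\lambda Ae(t-1)+h(t)$. Hence $\varepsilon\|Ae(t)\|_\infty\le B/2$ for all $t$. Since $u(t)=h(t)-\varepsilon Ae(t-1)$, we conclude that $\|u(t)\|_\infty\le B$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:held}}
(i) Let $\mu_d=\min\{x_d,1-x_d\}$. Devices with $\mu_d=0$ follow their set points exactly. Assign every other device to the class $k\ge1$ for which $1\le2^k\mu_d<2$. Call $\{j2^k+1,\dots,(j+1)2^k\}$ a $k$-block. We transform the constant profile $x$ into a binary one in stages. Lemma~\ref{le:half} applies to any subset of the devices, by setting the other entries to zero.

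For each class $k$ and each $j\ge0$, round the numbers $j2^kx_d$ of that class by Lemma~\ref{le:half}. Let $\nu_d$ be the difference between the rounded values at the two ends of a $k$-block. Then $|\nu_d-2^kx_d|<2$ and $1\le2^kx_d\le2^k-1$, so $\nu_d\in\{0,\dots,2^k\}$. Replace $x_d$ by $\nu_d/2^k$ on that block. This changes each voltage in each slot by at most $2^{-k}\Delta$. Class $1$ has $x_d=1/2$ and causes no change. The total over all classes is therefore at most $\Delta/2$.

Next let $\ell$ decrease from the largest class to $1$. At the start of stage $\ell$, each device of class at least $\ell$ has a constant value $\nu_d/2^\ell$ on each $\ell$-block, with $\nu_d\in\{0,\dots,2^\ell\}$. For each such block, round the numbers $\nu_d/2$ of all these devices to $\nu'_d$ by Lemma~\ref{le:half}. Spread $\nu_d'$ evenly over the first half of the block, and $\nu_d-\nu_d'$ over the second half. Both counts lie in $\{0,\dots,2^{\ell-1}\}$. Each voltage in each slot changes by at most $(\Delta/2)/2^{\ell-1}=2^{-\ell}\Delta$.

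After stage $1$ the profile is binary, and
\[
\|u(t)\|_\infty\le\frac\Delta2+\sum_{\ell\ge1}2^{-\ell}\Delta=\frac{3\Delta}2 .
\]

For a device of class $k$, the halving stages preserve its total on each $k$-block. Hence $|e_d|<1$ at both ends of the block. If $x_d\le1/2$, then $e_d$ falls by at most $\mu_d$ per slot, and thus by less than $2$ over any part of the block. Comparison with the start of the block gives $e_d>-3$, and comparison with its end gives $e_d<3$. The case $x_d>1/2$ is symmetric.

We note one more property. If $M$ is a power of two and $Mx$ is an integer vector, then $2^k$ divides $M$ for every class $k$ that occurs. Consequently $e(M)=0$.

(ii) Let $\xi^j=\sum_{t\le jM}x(t)$. The vector $\xi^{j+1}$ is known in slot $jM+1$. Round it to $\eta^{j+1}$ by Lemma~\ref{le:half}, and put $\eta^0=0$. As above, $\nu=\eta^{j+1}-\eta^j$ has entries in $\{0,\dots,M\}$. On this block, use the first $M$ slots of the schedule in (i) for the set point $\nu/M$. Each device $d$ is then on for exactly $\nu_d$ slots.

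On the block, $\|A(\nu/M-x(t))\|_\infty\le\Delta/M$, which gives the voltage bound. The energy error is a convex combination of $\eta^j-\xi^j$ and $\eta^{j+1}-\xi^{j+1}$, plus the error from (i). Its entries are less than $4$ in absolute value. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:lower}}
Both parts use the following claim. For every $g\in[-D,D]^m$, there is an $x\in\{\kappa,\frac12,1-\kappa\}^m$ such that every $y\in\{0,1\}^m$ with $|\sum_k(y_k-x_k)|\le D'$ satisfies
\begin{equation}\label{eq:gain}
\begin{gathered}
\|g+y-x\|_2^2-\|g\|_2^2\ge\delta,\\
\delta:=\frac m{8(8D+1)}-4\kappa Dm-2DD' .
\end{gathered}
\end{equation}

To prove the claim, cover $[-D,D]$ by at most $8D+1$ intervals of length $1/4$ with centers in $[-D,D]$. One of them, with center $c$, contains at least $m/(8D+1)$ of the entries of $g$. Set $x_k=1/2$ for these entries. Set $x_k=\kappa$ for the entries above the interval, and $x_k=1-\kappa$ for those below it. With $\xi=y-x$, the change in the squared norm is
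\[
\sum_k\big(2(g_k-c)\xi_k+\xi_k^2\big)+2c\sum_k\xi_k .
\]
An entry in the interval contributes at least $1/4-1/8$ to the first sum. Any other entry contributes at least $-4\kappa D$. The last term is at least $-2DD'$. This proves \eqref{eq:gain}. Note that $\delta\le0$ is equivalent to
\begin{equation}\label{eq:cond}
16D(8D+1)(2\kappa+D'/m)\ge1 .
\end{equation}

(i) In each slot, choose $x(t)$ by the claim with $g=e(t-1)$, $m=n$, $D=B$, and $D'=K$. Then $\|e(t)\|_2^2\ge t\delta$. Since $e(t)$ is bounded, $\delta\le0$, and \eqref{eq:cond} is the assertion.

(ii) Suppose that $32\kappa K(8K+1)<1$. Choose $D>K$ and an integer $T$ such that \eqref{eq:cond} fails for $m=T$ and $D'=B$. Then $\delta>0$. Choose an integer $J>TD^2/\delta$.

Take the complete $3^T$-ary tree of depth $J$ rooted at the substation, with one device at every other node. For each internal node, give its children the $3^T$ different set point profiles in $\{\kappa,\frac12,1-\kappa\}^T$, listed with repetition if $\kappa=\frac12$. Extend the profiles by $\frac12$ after slot $T$. For a parameter $P>1$, let a node at depth $\ell$ have total resistance $P^\ell$ to the root, and let its device have rating $P^{-\ell}$.

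Then $\Delta=1$. Moreover, $A_{id}=1$ if $d$ lies on the path from the root to $i$, and $0\le A_{id}\le1/P$ otherwise. Take $P\ge n/(D-K)$, and consider a schedule that achieves $(K,B)$. For a node $i$, define $g^i\in\mathbb R^T$ by summing $y_d(t)-x_d(t)$ over the devices on the path to $i$. Then $\|g^i\|_\infty\le K+n/P\le D$.

Start at the root, where $g^0=0$. From each node $i$, move to the child whose profile is given by the claim for $g^i$. The device at that child has $|e_d(T)|\le B$, so \eqref{eq:gain} applies. At depth $J$ we obtain $\|g^i\|_2^2\ge J\delta>TD^2$, a contradiction. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:mesh}}
Place devices of unit rating at the nodes $1,\dots,n$. Join each of them to the substation by a line of the first type, with impedance $z_0$ and $\operatorname{Re}z_0=1$. Call $(Z_{i1},\dots,Z_{in})$ the \emph{row} of node $i$. Initially the rows are $z_0$ times the coordinate vectors, and the substation has row $0$.

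Join a new node to two existing nodes, with rows $g$ and $g'$, by lines of admittances $\epsilon a$ and $\epsilon a'$. Its row is exactly $\theta=a/(a+a')$ times the row of the first neighbor, plus $1-\theta$ times the row of the second. Its effect on the old network is that of one line of admittance $\epsilon aa'/(a+a')$, which vanishes as $\epsilon\to0$. The grounded admittance matrix is always invertible, because its real part is positive definite. By continuity, any finite sequence of operations
\[
(g,g')\mapsto\theta g+(1-\theta)g'
\]
can be realized with arbitrary accuracy. Two lines of the same type give any $\theta\in(0,1)$. Two lines of different types give a non-real value $\theta_0$.

Iterating with $g'$ fixed, and then taking convex combinations, we can realize every $\theta$ in the convex hull of the positive powers of $\theta_0$. This hull contains a negative real number $-\sigma$. Indeed, let $k$ be the least integer with $k|\arg\theta_0|\ge\pi$. The segment from $\theta_0^{k-1}$ to $\theta_0^k$ meets the negative real axis.

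Using $\theta=-\sigma$ with one of the two inputs equal to $0$, we obtain the maps $g\mapsto-\sigma g$ and $g\mapsto(1+\sigma)g$. Repeating the second map and taking convex combinations, we obtain fixed finite circuits for
\[
g\mapsto-g\qquad\text{and}\qquad(g,g')\mapsto g+g' .
\]
All rows inside these circuits have sup norm at most $C$ times the largest sup norm of an input, where $C\ge1$ depends only on the two ratios.

Let $\mathsf H$ be an $n\times n$ Hadamard matrix. Use the circuits to form $z_0$ times each row of $\mathsf H$, adding one signed coordinate vector at a time. All inputs have entries in $\{0,\pm z_0\}$. Realize the construction with entrywise error at most $1/(2n)$. Then $\Delta\le C|z_0|+1$.

For $y\in\{0,1\}^n$, we have $\|\mathsf H(y-\frac12\mathbf 1)\|_2^2=n^2/4$, so some entry has absolute value at least $\sqrt n/2$. Hence
\[
\|A(y-\tfrac12\mathbf 1)\|_\infty\ge\frac{\sqrt n}2-\frac14\ge\frac{\sqrt n}4 .
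\]
The theorem follows with $c=1/(4C|z_0|+4)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:ac}}
Let $D_\ell=\sum_{k\in\mathcal T_\ell}(s_k-s_k^*)$. In each chain, the devices located in $\mathcal T_\ell$ are consecutive. Their total error is a difference of two partial sums, so its modulus is at most $2K\max_dw_d$. Summing over the $m$ chains gives $|D_\ell|\le G$.

Note that $\rho=\gamma(1-\gamma)$. On the stated ball, $|V_k|\ge\gamma$. By \eqref{eq:ac}, both $\Gamma_s$ and $\Gamma_{s^*}$ map the ball into itself, since $\rho/\gamma=1-\gamma$. Their Lipschitz constants are at most $\rho/\gamma^2=(1-\gamma)/\gamma<1$. This gives existence, uniqueness, and
\begin{equation}\label{eq:contr}
\|V-V^*\|_\infty\le\frac\gamma{2\gamma-1}\,\|\Gamma_s(V^*)-\Gamma_{s^*}(V^*)\|_\infty .
\end{equation}

Let $k^-$ denote the parent of node $k$. Summation by parts on the subtree gives
\[
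\sum_{k\in\mathcal T_\ell}\frac{s_k-s^*_k}{V_k^*}=\frac{D_\ell}{V^*_\ell}+\sum_{k\in\mathcal T_\ell\setminus\{\ell\}}D_k\Big(\frac1{V^*_k}-\frac1{V^*_{k^-}}\Big).
\]
By \eqref{eq:ac}, $|V_k^*-V^*_{k^-}|\le\gamma^{-1}|z_k|\sum_{j\in\mathcal T_k}S_j$. Exchanging the order of summation,
\[
\sum_{k\in\mathcal T_\ell}|z_k|\sum_{j\in\mathcal T_k}S_j\le\zeta\sum_{j\in\mathcal T_\ell}S_j .
\]
Therefore
\[
\Big|\sum_{k\in\mathcal T_\ell}\frac{s_k-s^*_k}{V_k^*}\Big|\le\frac G\gamma+\frac{G\zeta}{\gamma^3}\sum_{j\in\mathcal T_\ell}S_j .
\]
Multiply by $|z_\ell|$ and sum over $\ell\in\mathcal P_i$ to obtain
\[
\|\Gamma_s(V^*)-\Gamma_{s^*}(V^*)\|_\infty\le\frac{G\zeta}\gamma+\frac{G\zeta\rho}{\gamma^3}=\frac{G\zeta}{\gamma^2}.
\]
Together with \eqref{eq:contr}, this proves the theorem. \hfill$\blacksquare$

\end{document}
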